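\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mS}{\mathcal S}
\newcommand{\mY}{\mathcal Y}
\newcommand{\mA}{\mathcal A}
\newcommand{\sV}{\mathsf V}
\newcommand{\sX}{\mathsf X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pd}{\partial}
\newcommand{\half}{\tfrac12}
\newcommand{\jb}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Self-similar expansion at intermediate times in a Cucker--Smale Mean Field Game with Langevin dynamics, for $d\ge3$ and $0<\beta<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
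\maketitle

\begin{abstract}
We study a Mean Field Game in which the agents control a Langevin dynamics in $\R^d$, $d\ge3$. They pay a quadratic cost for their acceleration and a Cucker--Smale cost, with weight $(1+|x|^2)^{-\beta}$ and $0<\beta<1/2$, for their misalignment. The initial distribution has compact support, there is no terminal cost, and the horizon $T$ is large. We identify the asymptotic state of every Nash equilibrium. On all but a bounded number of the dyadic time intervals between $T^{1/3}$ and $T$, the bulk velocity is close to the linear field $ax/t$, $a=2/(2-\beta)$, the velocities are locally Maxwellian, and the optimal control is close to an explicit linear feedback. For the equilibria which minimize the potential, there are no exceptional intervals in the range $T^{1/3}\le t\ll T$. In this range their radius is asymptotic to $\ell_*t^a$, and their shape approaches the set of extremals of an inequality for Riesz potentials, whose best constant determines $\ell_*$. The proof rests on a monotonicity formula.
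\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 35Q89, 35Q84, 35B40, 91A16.}

\section{Introduction}
Mean Field Games (MFG), introduced in \cite{hmc,ll}, describe the Nash equilibria of a continuum of small and interchangeable players. If the players are birds or vehicles, the natural control is the acceleration, and the MFG system is of kinetic type \cite{ammt,c,gpm,mi}. A standard motivation for these systems is flocking. In the model of Cucker and Smale \cite{cs}, each particle relaxes its velocity towards those of the others, with the weight
\[
w(x)=\kappa\jb{x}^{-2\beta},\qquad \jb{x}=(1+|x|^2)^{1/2},\quad\kappa>0,
\]
and for $\beta<1/2$ a flock always forms. Nourian, Caines and Malham\'e \cite{ncm} replaced the relaxation rule by a cost. We ask what the equilibria of such a game look like at large times.

The state $Z=(X,V)$ of an agent follows the controlled Langevin equation
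\begin{equation}\label{eq:dyn}
dX_t=V_t\,dt,\qquad dV_t=\alpha_t\,dt+\sigma\,dB_t,\qquad Z_0\sim m_0 .
\end{equation}
An admissible control is a progressively measurable process $\alpha$, on any filtered space carrying $Z_0$ and the Brownian motion $B$, such that $\EE\int_0^T|\alpha|^2dt<\infty$. Given the distribution $m(t)$ of the population, the agent minimizes
\begin{equation}\label{eq:cost}
\begin{gathered}
J(\alpha)=\EE\int_0^T\big[\half|\alpha_t|^2+F(t,Z_t)\big]dt,\\
F(t,x,v)=\half\int w(x-x_*)|v-v_*|^2\,m(t,dx_*,dv_*).
\end{gathered}
\end{equation}
An \emph{equilibrium} is a control which minimizes $J$ when $m(t)$ is the law of its own state. The minimizers of the \emph{potential}
\[
\Phi(\alpha)=\half\,\EE\int_0^T\big[|\alpha_t|^2+F(t,Z_t)\big]dt,\qquad m(t)=\text{law of }Z_t,
\]
exist and are equilibria (Proposition \ref{prop:rep}). For $\sigma>0$, a change of the unit of time replaces $(\sigma,\kappa)$ by $(1,\kappa\sigma^{-4/3})$, and a Galilean transformation centers $m_0$. Throughout the paper we assume
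\begin{equation}\label{hyp}
d\ge3,\qquad 0<\beta<\half,\qquad \sigma=1,\qquad m_0\text{ has compact support and mean }0 .
\end{equation}
The value function $u$ and the density $m$ of an equilibrium solve
\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{l}
\pd_tu+\half\Delta_vu+v\cdot D_xu-\half|D_vu|^2=-F\\[3pt]
\pd_tm-\half\Delta_vm+v\cdot D_xm-{\rm div}_v(mD_vu)=0\\[3pt]
m(0)=m_0,\qquad u(T)=0 .
\end{array}\right.
\end{equation}
Up to the sign of $u$, this is the system studied by Camilli \cite{c}, without external force and with an unbounded nonlocal coupling in place of a bounded local one. We use the same change of variables, due to \cite{g,gll}: the functions $\phi=e^{-u}$ and $\psi=me^u$ solve
\begin{equation}\label{eq:HC}
\pd_t\phi+\half\Delta_v\phi+v\cdot D_x\phi=F\phi,\qquad
\pd_t\psi-\half\Delta_v\psi+v\cdot D_x\psi=-F\psi .
\end{equation}

For $\beta=0$ the flocking game is linear-quadratic and can be solved explicitly \cite{ncm,cd}. For $\beta>0$, existence and numerical simulations for a variant of \eqref{eq:cost} are given in \cite[Section 4.7.3]{cd}. The coupling in \eqref{eq:cost} is the one of Bardi and Cardaliaguet \cite{bc}, who recover the kinetic Cucker--Smale equation from potential minimizers when $\sigma=0$ and the agents become myopic; see also \cite[Section 6.4]{hs}. Long time averages for deterministic games of acceleration on the torus are studied in \cite{cm}. The closest result on self-similarity that we know is due to Munoz \cite{mu}, for first order games on the line with a monotone local coupling. The coupling \eqref{eq:cost} is not monotone, no uniqueness theorem is available, and we are not aware of a published description of the asymptotic state of the equilibria for any $\beta>0$.

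Given an equilibrium, let $\rho=\int m\,dv$ be the spatial density and $U=\rho^{-1}\int vm\,dv$ the bulk velocity. We define a friction coefficient, a radius and a local Maxwellian by
\begin{gather*}
\gamma(t,x)=\big(w*\rho(t)\big)^{1/2}(x),\qquad
R(t)^{2-2\beta}=\iint\jb{x-y}^{2-2\beta}\rho(t,x)\rho(t,y)\,dxdy,\\
M(t,x,v)=\rho\,(\gamma/\pi)^{d/2}e^{-\gamma|v-U|^2}.
\end{gather*}
We set $a=2/(2-\beta)$ and
\begin{equation}\label{eq:e}
\begin{aligned}
e(t)={}&t^{2-2a}\Big(\int\Big|U-\frac{ax}t\Big|\rho\,dx\Big)^2+\|m(t)-M(t)\|_{L^1}^2\\
&+t^{2a-2}\iint|D_vu-\gamma(v-U)|^2m\,dxdv .
\end{aligned}
\end{equation}
The powers of $t$ make the three terms relative errors, since the natural size of the velocities is $t^{a-1}$ and that of the control is $t^{1-a}$.

\begin{theorem}\label{thm:main}
Assume \eqref{hyp}. There is $C=C(d,\beta,\kappa,m_0)$ such that, for every $T\ge1$ and every equilibrium, $C^{-1}t^a\le R(t)\le Ct^a$ for $1\le t\le T$, and
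\begin{equation}\label{eq:main}
\int_{T^{1/3}}^Te(t)\,\frac{dt}t\le C .
\end{equation}
\end{theorem}

The main assertion is \eqref{eq:main}. The interval $[T^{1/3},T]$ contains about $\frac23\log_2T$ dyadic intervals, and the mean of $e$ exceeds $\varepsilon$ on at most $C/\varepsilon$ of them. On the others, the population expands according to the Hubble law $U\approx ax/t$, and each agent steers towards $U$ at the rate $\sqrt{w*\rho}$.

The prefactor of $t^a$ and the shape of the population are governed by a static problem. For a probability measure $\mu$ on $\R^d$, let
\[
\mY(\mu)=\iint|x-y|^{2-2\beta}d\mu(x)d\mu(y),\qquad
\mS(\mu)=\int\Big(\int\frac{d\mu(y)}{|x-y|^{2\beta}}\Big)^{1/2}d\mu(x),
\]
and
\begin{equation}\label{eq:S}
S_*=\min\{\mS(\mu):\mY(\mu)=1\},\qquad
\ell_*=\Big(\frac{2dS_*}{a^2\sqrt\kappa}\Big)^{1/(2-\beta)} .
\end{equation}

\begin{theorem}\label{thm:min}
Assume \eqref{hyp}. Consider equilibria with horizons $T_n\to\infty$, and times $t_n\ge T_n^{1/3}$ such that $t_n/T_n\to0$.
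\begin{itemize}
\item[(i)] We have $\liminf_nR(t_n)/t_n^a\ge\ell_*$.
\item[(ii)] If the equilibria minimize $\Phi$, then $R(t_n)/t_n^a\to\ell_*$ and $\int_{t_n}^{2t_n}e\,dt/t\to0$. Moreover, along a subsequence, there is a minimizer $\mu_*$ of \eqref{eq:S} such that, for every $s>0$, the law of $X_{st_n}/(\ell_*s^at_n^a)$ converges weakly to $\mu_*$.
\end{itemize}
\end{theorem}

The expansion is driven by the noise. In a population of radius $R$, damping the noise costs about $R^{-\beta}$ per unit time, while expanding costs about $R^{2-2\beta}/t^2$. The two costs balance for $R\sim t^a$.

The proof has two parts. We first bound the second derivatives of both $\log\phi$ and $\log\psi$, using the superharmonicity of $w$. We then prove that $t^{2a-3}R(t)^{2-2\beta}$ is convex up to summable errors, and that its second derivative controls $e(t)/t$. The first part is in the spirit of differential Harnack inequalities \cite{ly,pp}. The second is modelled on the Lagrange--Jacobi identity and Sundman's inequality in celestial mechanics \cite{sa} and on the formula of Weiss \cite{we}; it also uses Nelson's splitting of a drift into a current and an osmotic part \cite{ne}. The measures $\mu_*$ play the role of the minimal central configurations in \cite{mv}.

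We do not treat $d\le2$, $\beta\ge1/2$, or the cost of \cite{ncm}, in which the square is taken after averaging. We do not know whether $\mu_*$ is unique up to isometries, or whether the lower limit $T^{1/3}$, which comes only from Proposition \ref{prop:cost}(ii), can be replaced by $1$.

\section{A priori estimates for the kinetic system}
Unless otherwise stated, $C$ denotes a constant depending only on $d,\beta,\kappa,m_0$, and $T\ge1$. We set $\omega=3-2a\in(0,1)$ and note that
\begin{equation}\label{eq:exp}
\lambda(t):=t^{-a\beta}=t^{2-2a}=t^{\omega-1},\qquad a(2-2\beta)=1+\omega,\qquad a(2-3\beta)=2\omega .
\end{equation}
Let $\PP^0$ be the law of the path $Z$ for $\alpha=0$, and let $H(\cdot|\cdot)$ be the relative entropy. We use two standard facts.
\begin{itemize}
\item[(a)] The law $\QQ$ of a controlled path satisfies $H(\QQ|\PP^0)\le\half\EE\int_0^T|\alpha|^2dt$. Every $\QQ$ with initial law $m_0$ and finite entropy is the law of a controlled path for which equality holds, the control being the drift of $V$ in the filtration of $Z$ \cite{fo,le}.
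\item[(b)] Let a probability have density at most $e^b$, $b\ge1$, with respect to a centered Gaussian measure. Then the $L^k$ norm of any norm of the Gaussian variable is at most $C_k\sqrt b$ times its Gaussian mean. This follows at once from the Gaussian tail bound.
\end{itemize}

\begin{proposition}\label{prop:rep}
The following hold.
\begin{itemize}
\item[(i)] The potential $\Phi$ has a minimizer, and every minimizer is an equilibrium.
\item[(ii)] For every equilibrium there are classical solutions $\phi=e^{-u}$ and $\psi=e^{-\bar u}$ of \eqref{eq:HC} such that $u\ge0$, $u(T)=0$, $\alpha_t=-D_vu(t,Z_t)$, and $m=\phi\psi$ for $t>0$. The functions $u$, $\bar u$ and all their derivatives in $z=(x,v)$ are continuous and have polynomial growth in $z$, locally uniformly in $t\in[0,T]$ for $u$ and in $t\in(0,T]$ for $\bar u$. The law $\PP$ of the path satisfies
\begin{equation}\label{eq:Gibbs}
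\frac{d\PP}{d\PP^0}=\exp\Big(u(0,Z_0)-\int_0^TF(t,Z_t)\,dt\Big).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\mathcal K(\QQ,\QQ^*)$ be the mean of $\half\int_0^Tw(X-X^*)|V-V^*|^2dt$ for independent paths with laws $\QQ$ and $\QQ^*$. By (a), we have to minimize $H(\QQ|\PP^0)+\half\mathcal K(\QQ,\QQ)$. Both terms are nonnegative and weakly lower semicontinuous, and the first has compact sublevel sets, so a minimizer $\PP$ exists. Compare it with $(1-\varepsilon)\PP+\varepsilon\QQ$ and let $\varepsilon\to0$. By convexity of the entropy,
\[
H(\PP|\PP^0)+\mathcal K(\PP,\PP)\le H(\QQ|\PP^0)+\mathcal K(\QQ,\PP),
\]
which is the equilibrium condition.

(ii) In this part the constants may depend on the equilibrium. The function $F\ge0$ and each of its derivatives in $z$ are continuous and bounded by $C(1+|z|^2)$. Let $Z^{t,z}$ be the uncontrolled process starting from $z$ at time $t$, and let $k_t(z_0,z)$ be its Gaussian transition density. Define
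\begin{align*}
\phi(t,z)&=\EE\,e^{-\int_t^TF(r,Z^{t,z}_r)dr},\\
\psi(t,z)&=\int k_t(z_0,z)\,\EE\Big[e^{-\int_0^tF(r,Z^{0,z_0}_r)dr}\,\Big|\,Z_t^{0,z_0}=z\Big]\frac{m_0(dz_0)}{\phi(0,z_0)} .
\end{align*}
The uncontrolled path and its bridges are linear functions of the prescribed endpoints, plus a centered Gaussian process $\mathsf g$ which does not depend on them. Hence $\phi$, and $\psi$ for $t\ge t_0>0$, are averages of $e^{-\Psi}$, where $\Psi\ge-C$, and $\Psi$ and its derivatives in $z$ are bounded by $C(1+|z|^2+\|\mathsf g\|_\infty^2)$. Jensen's inequality gives $u,\bar u\le C(1+|z|^2)$. The derivatives of $u$ and $\bar u$ are polynomials in the moments of the derivatives of $\Psi$ under the probability with density proportional to $e^{-\Psi}$. By (b), they have polynomial growth. The Feynman--Kac formula gives \eqref{eq:HC} in the sense of distributions, hence classically.

Define $\PP$ by \eqref{eq:Gibbs}. For a control whose path has law $\QQ$,
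\[
J(\alpha)\ge H(\QQ|\PP^0)+\EE\int_0^TF\,dt=\int u(0,\cdot)\,dm_0+H(\QQ|\PP).
\]
By (a), the path of an optimal control has law $\PP$, and the inequality is then an equality. By It\^o's formula and Girsanov's theorem, the drift of $V$ under $\PP$ is $-D_vu(t,Z_t)$. This drift is the conditional expectation of $\alpha_t$ given the past of $Z$, and it has the same energy as $\alpha$, so the two coincide. The Markov property gives $m=\phi\psi$.
\end{proof}

We now fix an equilibrium. Under the sign $\EE$, functions are evaluated at $(t,Z_t)$. We denote by $(X^*,V^*)$ an independent copy of $(X,V)$ and by $\EE^*$ the expectation with respect to it, and we write $\hat X=X-X^*$, $\hat V=V-V^*$. Primes are time derivatives. We set
\[
A=\gamma^2,\qquad p=D_v\log m=-D_vu-D_v\bar u,\qquad P=D^2_vu,\qquad Q=(\pd_{v_i}\pd_{x_j}u)_{ij},
\]
and define $\bar P$, $\bar Q$ in the same way from $\bar u$. The following functions of time will be used throughout:
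\begin{gather*}
K=\tfrac14\EE\,w(\hat X)|\hat V|^2,\qquad N=\EE|\alpha|^2,\qquad \Theta=\EE\tr P,\qquad I=\EE|p|^2,\\
W=\EE\,w(\hat X),\qquad G=\EE\jb{\hat X}^{-2\beta-2}|\hat V|^2,\qquad Y=\EE\jb{\hat X}^{2-2\beta}=R^{2-2\beta},\\
\sV=\EE|V|^2,\qquad \sX=\EE|X|^2 .
\end{gather*}
The density in \eqref{eq:Gibbs} is bounded, so $m(t)$ has Gaussian decay for $t>0$. Together with Proposition \ref{prop:rep}, this justifies all the integrations by parts below. For instance, $I=\EE\tr(P+\bar P)$. Consider the operators
\[
\mL=\pd_t+v\cdot D_x+\half\Delta_v-D_vu\cdot D_v,\qquad
\bar\mL=\pd_t+v\cdot D_x-\half\Delta_v+D_v\bar u\cdot D_v .
\]
If $h$ and its derivatives have polynomial growth, then
\begin{equation}\label{eq:Ito}
(\EE h)'=\EE\,\mL h=\EE\,\bar\mL h .
\end{equation}
The first equality is It\^o's formula. The second holds for $t>0$, because $m(\mL-\bar\mL)h={\rm div}_v(mD_vh)$. Differentiating the equations of $u$ and $\bar u$, and using $\Delta_vF=dA$, we get
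\begin{gather}
\mL D_xu=-D_xF,\qquad \mL D_vu=-D_vF-D_xu,\label{eq:first}\\
\mL\tr P=|P|^2-dA-2\tr Q,\qquad \bar\mL\tr\bar P=-|\bar P|^2+dA-2\tr\bar Q.\label{eq:Ric}
\end{gather}
Given a function $\zeta(t)$ and a unit vector $\nu$, let $\Gamma=\zeta\,\nu\cdot D_x+\zeta'\,\nu\cdot D_v$. Since $[\pd_t+v\cdot D_x,\Gamma]=\zeta''\nu\cdot D_v$, we also have
\begin{align}
\mL\Gamma u&=-\Gamma F+\zeta''\nu\cdot D_vu,\label{eq:G1}\\
\mL\Gamma^2u&=|D_v\Gamma u+\zeta''\nu|^2-\zeta''^2-\Gamma^2F,\label{eq:G2}\\
\bar\mL\Gamma^2\bar u&=-|D_v\Gamma\bar u-\zeta''\nu|^2+\zeta''^2+\Gamma^2F.\label{eq:G3}
\end{align}

\begin{proposition}\label{prop:hess}
The following hold.
\begin{itemize}
\item[(i)] $\Theta\le C$ on $[0,T]$.
\item[(ii)] For $1\le\tau\le T$, with $J_\tau=[\tau/2,2\tau]\cap[0,T]$,
\begin{equation}\label{eq:hess}
\frac1\tau\int_{J_\tau}\Big[\EE\big(|P|^2+|\bar P|^2\big)+\tau^2G+\tau^2\EE\big(|Q|^2+|\bar Q|^2\big)\Big]dt\le C\lambda(\tau)^2 .
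\end{equation}
Moreover $W(\tau)\le C\lambda(\tau)^2$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $\Delta w\le-2\beta\kappa(d-2-2\beta)\jb x^{-2\beta-2}$, and $d-2-2\beta>0$ by \eqref{hyp}. Moreover
\begin{equation}\label{eq:Wprime}
|W'|=|\EE\,Dw(\hat X)\cdot\hat V|\le C(GW)^{1/2}.
\end{equation}
Summing over $\nu$ in an orthonormal basis, we obtain, for some $c_0>0$,
\begin{equation}\label{eq:GF}
\sum_\nu\EE\,\Gamma^2F=\half\zeta^2\,\EE\,\Delta w(\hat X)|\hat V|^2+2\zeta\zeta'W'+d\zeta'^2W\le-c_0\zeta^2G+C\zeta'^2W .
\end{equation}
To prove (i), integrate the mean of \eqref{eq:G2} over $[t_0,T]$, with $\zeta(t_0)=0$, $\zeta'(t_0)=1$ and $\zeta=0$ after $t_0+1$. Since $u(T)=0$ and $W\le\kappa$, this gives $\Theta(t_0)\le C$.

Now let $\zeta$ vanish near $t=0$, and integrate the means of \eqref{eq:G2} and \eqref{eq:G3} over $[0,T]$. The only boundary term is $\EE\,\Gamma^2\bar u(T)$. Since $\bar u(T)=-\log m(T)$, it equals $\EE|\Gamma\log m(T)|^2\ge0$, which is the favourable sign. Therefore
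\begin{multline}\label{eq:stab}
\int_0^T\Big[\EE|\zeta Q+\zeta'P+\zeta''\Id|^2+\EE|\zeta\bar Q+\zeta'\bar P-\zeta''\Id|^2+\zeta^2G\Big]dt\\
\le C\int_0^T\big[\zeta''^2+\zeta'^2W\big]dt .
\end{multline}
Let $\eta(t)=\eta_0(t/\tau)$, where $\eta_0\in C_c^\infty((1/4,4))$, $0\le\eta_0\le1$ and $\eta_0=1$ on $[1/2,2]$. Apply \eqref{eq:stab} with $\zeta=\eta^2$ and with $\zeta=t\eta^2$. The first matrix in \eqref{eq:stab} for the second choice, minus $t$ times the same matrix for the first choice, is $\eta^2P+2(\eta^2)'\Id$. The same holds for $\bar P$, with the opposite sign in front of $\Id$. Hence
\begin{multline}\label{eq:cacc}
\int_0^T\eta^4\Big[\EE\big(|P|^2+|\bar P|^2\big)+\tau^2G\Big]dt+\tau^2\int_{J_\tau}\EE\big(|Q|^2+|\bar Q|^2\big)dt\\
\le\frac C\tau+C\int_0^T\eta^2W\,dt .
\end{multline}
We close this estimate with an uncertainty inequality. Integrating by parts in $v$,
\[
d\,\EE\jb{\hat X}^{-\beta-1}=-\EE\,\jb{\hat X}^{-\beta-1}\hat V\cdot p\le(GI)^{1/2}.
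\]
By Jensen's inequality, $W^{(1+\beta)/(2\beta)}\le C(GI)^{1/2}$. Let $\lambda=\lambda(\tau)$, $\tilde W=W/\lambda^2$, $\tilde G=\tau^2G/\lambda^2$ and $\tilde I=I/\lambda$. The same inequality holds for these normalized quantities, because $a(1+\beta)=1+\frac32a\beta$. We raise it to the power $4/3$ and use $\beta<1/2$:
\[
\tilde W^2\le1+\tilde W^{\frac{2(1+\beta)}{3\beta}}\le1+C(\tilde G\tilde I)^{2/3}\le1+C(\tilde G+\tilde I^2).
\]
Since $I^2\le C\,\EE(|P|^2+|\bar P|^2)$ and $\tau\lambda\ge1$, estimate \eqref{eq:cacc} gives
\[
\frac1\tau\int_0^T\eta^4\tilde W^2dt\le C+\frac C\tau\int_0^T\eta^2\tilde W\,dt .
\]
By the Cauchy--Schwarz inequality both sides are bounded, and \eqref{eq:hess} follows from \eqref{eq:cacc}. Finally, the mean of $\sqrt W$ on $[\tau/2,\tau]$ is at most $C\lambda$, and so is its oscillation, by \eqref{eq:Wprime} and \eqref{eq:hess}.
\end{proof}

The next identities express the conservation of momentum and of energy, and the analogue of the Lagrange--Jacobi identity. We set $c=\kappa/(4-4\beta)$ and $\mE=K(T)\ge0$.

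\begin{proposition}\label{prop:id}
We have $\EE X_t=\EE V_t=0$ and, in the sense of distributions,
\begin{align}
K+\mE&=\tfrac32(\Theta-N)+\half\sV'',\label{eq:energy}\\
cY''&=(2-2\beta)K-(\Theta-N)+\half\beta\kappa G-2\sV''+\half\sX''''.\label{eq:LJ}
\end{align}
\end{proposition}
\begin{proof}
Exchanging $Z$ and $Z^*$, we find $\EE D_xF=\EE D_vF=0$ and
\[
\EE\,V\cdot D_vF=2K,\qquad \EE\,X\cdot D_vF=cY',\qquad \EE\,X\cdot D_xF=-2\beta K+\half\beta\kappa G .
\]
By \eqref{eq:first} and $u(T)=0$, we get $\EE D_xu=\EE D_vu=0$, which proves the first claim. It\^o's formula gives $\EE\,V\cdot\alpha=\half(\sV'-d)$ and $\EE\,X\cdot\alpha=\half\sX''-\sV$. Applying \eqref{eq:Ito} and \eqref{eq:first} to $v\cdot D_vu$, $x\cdot D_vu$ and $x\cdot D_xu$, we obtain
\begin{align}
\EE\,V\cdot D_xu&=\Theta-N-2K+\half\sV'',\label{eq:vdx}\\
\EE\,X\cdot D_xu&=-\half(\sV'-d)-cY'+\half\sX'''-\sV',\notag\\
(\EE\,X\cdot D_xu)'&=\EE\,V\cdot D_xu+2\beta K-\half\beta\kappa G.\notag
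\end{align}
These three relations give \eqref{eq:LJ}. Next, by \eqref{eq:first} and \eqref{eq:Ric},
\[
\mL\big(v\cdot D_xu+\half\tr P-\half|D_vu|^2\big)=-\big(v\cdot D_xF+\half\Delta_vF-D_vu\cdot D_vF\big).
\]
The mean of the right hand side is $-K'$, by It\^o's formula for the pair $(Z,Z^*)$. Hence $\EE\,V\cdot D_xu+\half(\Theta-N)+K$ is constant, and its value at $T$ is $\mE$. With \eqref{eq:vdx}, this gives \eqref{eq:energy}.
\end{proof}

From now on we fix $\theta$ such that $\beta/(2-\beta)<\theta<1/3$.

\begin{proposition}\label{prop:cost}
The following hold.
\begin{itemize}
\item[(i)] $\mE\le C\lambda(T)$ and, for $1\le\tau\le T$,
\[
\int_0^\tau(K+N)\,dt\le C\tau^\omega,\qquad C^{-1}\tau^a\le R(\tau)\le C\tau^a .
\]
\item[(ii)] There is $\delta\in(0,\omega/3]$, depending only on $\beta$ and $\theta$, such that
\[
\sV(t)\le C+Ct^{2-\delta}K(t),\qquad \sX(t)\le Ct^{3+\omega-\delta}\qquad\text{for }T^\theta\le t\le T.
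\]
\end{itemize}
\end{proposition}
\begin{proof}
We first estimate $Du(0,\cdot)$. Let $b(z)\le u(0,z)$ be the expected cost paid during $[0,1]$ by the optimal process starting from $z$. Integrate \eqref{eq:G1} along this process, with $\zeta=0$ for $t\ge1$, and use $|D_xF|\le F$ and $|D_vF|^2\le2\kappa F$. Choosing $(\zeta,\zeta')(0)=(1,0)$, and then $(\zeta,\zeta')(0)=(0,1)$ with $\sup|\zeta|$ small, we get, for every $\varepsilon>0$,
\begin{equation}\label{eq:Du0}
|D_xu(0,z)|\le C(1+b(z)),\qquad |D_vu(0,z)|\le\varepsilon b(z)+C_\varepsilon .
\end{equation}

(i) Multiply \eqref{eq:energy} by $\chi(t)=\tau/(t+\tau)$. Since $\half\sV''=(\EE\,V\cdot\alpha)'$ and $\alpha_T=0$,
\begin{equation}\label{eq:wen}
\int_0^T\chi\big(K+\mE+\tfrac32N\big)dt=\tfrac32\int_0^T\chi\Theta\,dt+\EE\,V_0\cdot D_vu(0,Z_0)+\int_0^T\chi\,\frac{\EE\,V\cdot\alpha}{t+\tau}\,dt .
\end{equation}
The first term on the right is at most $C\tau^\omega$, by Proposition \ref{prop:hess} and $0<\omega<1$. By \eqref{eq:Du0}, the second is at most $C+\frac18\int_0^T\chi(K+N)\,dt$. In the third, write $V_t=V_0+B_t+\int_0^t\alpha$ and use Hardy's inequality
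\[
\int_0^T\Big|\int_0^t\alpha\,dr\Big|^2\frac{dt}{(t+\tau)^3}\le\int_0^T\frac{|\alpha|^2}{t+\tau}\,dt .
\]
Since $\int_0^\infty\chi\,\EE|V_0+B_t|^2(t+\tau)^{-2}dt\le C$, the third term is at most $\int\chi N+C(\int\chi N)^{1/2}$. Hence $\int_0^T\chi(K+\mE+N)\,dt\le C\tau^\omega$. This gives the bound on $K+N$ and, for $\tau=T$, the bound on $\mE$.

The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Yprime}
|(\sqrt Y)'|\le C\sqrt K .
\end{equation}
Thus $Y(\tau)\le C\tau^{1+\omega}$, that is, $R(\tau)\le C\tau^a$. The lower bound on $R$ follows from $\kappa R^{-2\beta}\le W\le C\lambda^2$, where the first inequality is Jensen's.

(ii) By (i), $\int u(0,\cdot)\,dm_0=\int_0^T(\half N+2K)\,dt\le CT^\omega$. By \eqref{eq:Du0}, the gradient of $\log(1+u(0,\cdot))$ is bounded by $C$. Hence $u(0,\cdot)\le CT^\omega$ on the support of $m_0$. By \eqref{eq:Gibbs} and (b), for $t\ge T^\theta$ and every $k$,
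\[
\|X_t\|_{L^k}+t\|V_t\|_{L^k}\le C_k\,t^{3/2}T^{\omega/2}\le C_k\,t^{\frac32+\frac\omega{2\theta}} .
\]
The condition $\theta>\beta/(2-\beta)$ is equivalent to $2\beta(\frac32+\frac\omega{2\theta})<2$. Define $L$ by $L^{2\beta}=t^{2-\delta}$, with $\delta$ so small that $L$ exceeds $t^{\frac32+\frac\omega{2\theta}}$ by a positive power of $t$. Taking $k$ large, we see that the event $\jb{\hat X}>L$ contributes at most $C$ to $\EE|\hat V|^2=2\sV$ and to $\EE|\hat X|^2=2\sX$. Its complement contributes at most $4L^{2\beta}K/\kappa$ and $L^{2\beta}Y$, respectively.
\end{proof}

\section{The monotonicity formula}
Let $\hat U=U(t,X_t)-U(t,X^*_t)$. The cost of the bulk motion and the least cost of damping the noise are
\[
K_0=\tfrac14\EE\,w(\hat X)|\hat U|^2,\qquad \Pi=\tfrac d2\,\EE\gamma .
\]
We measure the distance from the asymptotic state by $\mD=\mD_1+\mD_2+\mD_3$, where
\begin{gather*}
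\mD_1=\tfrac14\EE\,w(\hat X)\Big|\hat U-\frac{a\hat X}t\Big|^2,\qquad
\mD_2=\half\EE\big|\gamma(V-U)+\half p\big|^2,\\
\mD_3=\half\EE\big|\alpha-\half p\big|^2 .
\end{gather*}
With the notation $\Lambda Y=c\,[aY'/t-a^2(1-\beta)Y/t^2]$, we have, for $t>0$,
\begin{equation}\label{eq:alg}
K=K_0+\mD_2+\Pi-\tfrac18I,\qquad K_0\ge\Lambda Y+\mD_1,\qquad \Theta-N=\tfrac14I-2\mD_3 .
\end{equation}
Indeed, conditioning on $(X,X^*)$ gives $K=K_0+\half\EE\,\gamma^2|V-U|^2$, and an integration by parts gives $\EE\,\gamma(V-U)\cdot p=-d\,\EE\gamma$. This proves the first relation. The second follows by expanding $\mD_1$, since $\EE\,w(\hat X)\hat U\cdot\hat X=2cY'$ and $\EE\,w(\hat X)|\hat X|^2\le\kappa Y$. The third follows from $\Theta=\EE\,\alpha\cdot p$.

For two distributions in time, we write $h_1\preceq h_2$ if
\begin{equation}\label{eq:prec}
\int\chi\,t^{-\omega}(h_1-h_2)\,dt\le C\Big[\tau_1^{-\delta}+\Big(\frac{\tau_2}T\Big)^{a\beta}\Big]\sum_{k=0}^4\sup_t\,t^k|\chi^{(k)}(t)|
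\end{equation}
whenever $T^\theta\le\tau_1<\tau_2\le T$ and $0\le\chi\in C_c^\infty((\tau_1,\tau_2))$. We write $h_1\simeq h_2$ if $h_1\preceq h_2$ and $h_2\preceq h_1$. If the mean of $|h|$ on each $J_\tau$ is at most $C\tau^{-\delta}\lambda(\tau)$, then $h\simeq0$, by summing a geometric series. In the same way, after integrating by parts, Proposition \ref{prop:cost} gives
\begin{equation}\label{eq:negl}
\sV''\simeq0,\qquad\sX''''\simeq0,\qquad\mE\simeq0 .
\end{equation}

\begin{proposition}\label{prop:mono}
Every equilibrium satisfies
\begin{itemize}
\item[(i)] $I\preceq4\Pi$;
\item[(ii)] $(2-3\beta)\mD\preceq c\,t^\omega(t^{-\omega}Y)''$;
\item[(iii)] $(\frac43-2\beta)(\Lambda Y+\half\Pi)\preceq cY''$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\mu(t)=t^{-\omega/3}\lambda(t)$ and $\tilde\gamma=(A+\mu^2)^{1/2}$, which does not depend on $v$. We have
\[
(\pd_t+v\cdot D_x)A=\EE^*Dw(x-X^*)\cdot(v-V^*).
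\]
Its absolute value is at most $C(Ag)^{1/2}$, where $g=\EE^*\jb{x-X^*}^{-2\beta-2}|v-V^*|^2$ satisfies $\EE g=G$. Hence \eqref{eq:Ric} gives
\[
\Big|\mL\Big(\frac{\tr P}{\tilde\gamma}\Big)-\frac{|P|^2-dA}{\tilde\gamma}\Big|\le C\Big(\frac{|Q|}\mu+\frac{|P|}{t\mu}+\frac{|P|\sqrt g}{\mu^2}\Big).
\]
By \eqref{eq:hess}, the expectation of the right hand side has mean at most
\[
\frac{C\lambda(\tau)^2}{\tau\mu(\tau)^2}=C\tau^{-\omega/3}\lambda(\tau)
\]
on $J_\tau$. The same bound holds for $t^{-1}\EE|\tr P/\tilde\gamma|$, so $\EE\,\mL(\tr P/\tilde\gamma)\simeq0$ by \eqref{eq:Ito}. Therefore
\[
\EE\,\frac{|P|^2}{\tilde\gamma}\simeq d\,\EE\,\frac A{\tilde\gamma}\le2\Pi .
\]
Since $2\tr P\le|P|^2/\tilde\gamma+d\tilde\gamma$, $\tilde\gamma\le\gamma+\mu$ and $\mu\simeq0$, we obtain $\EE\tr P\preceq2\Pi$. The same argument with $\bar\mL$ gives $\EE\tr\bar P\preceq2\Pi$, and the sum of the two is (i).

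(ii) By \eqref{eq:energy}, \eqref{eq:LJ}, \eqref{eq:negl} and $G\ge0$,
\begin{equation}\label{eq:two}
\Theta-N\simeq\tfrac23K,\qquad(\tfrac43-2\beta)K\preceq cY''.
\end{equation}
By (i), \eqref{eq:alg} and the first of these relations,
\[
K\succeq K_0+\mD_2+\tfrac18I=K_0+\mD_2+\mD_3+\half(\Theta-N)\succeq\Lambda Y+\mD+\tfrac13K .
\]
Hence $(2-3\beta)(\Lambda Y+\mD)\preceq(\frac43-2\beta)K\preceq cY''$. It remains to observe that, by \eqref{eq:exp},
\begin{equation}\label{eq:op}
cY''-(2-3\beta)\Lambda Y=c\Big[Y''-\frac{2\omega}tY'+\frac{\omega(1+\omega)}{t^2}Y\Big]=c\,t^\omega(t^{-\omega}Y)''.
\end{equation}

(iii) By (i) and \eqref{eq:alg}, $K\succeq\Lambda Y+\half\Pi$. We conclude by \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $R$ are in Proposition \ref{prop:cost}. We next show that
\begin{equation}\label{eq:eD}
e(t)/t\le C\,t^{-\omega}\mD(t)\qquad\text{for }1\le t\le T,
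\end{equation}
that is, $e\le C\mD/\lambda$. Since $2\beta\le2-2\beta$, Jensen's inequality and the upper bound on $R$ give
\[
\EE\,w(\hat X)^{-1}\le C\lambda^{-2},\qquad \EE\,\gamma^{-1}\le\EE\,w(\hat X)^{-1/2}\le C\lambda^{-1}.
\]
The variable $U-aX/t$ is centered, so
\[
\big(\EE|U-aX/t|\big)^2\le\big(\EE|\hat U-a\hat X/t|\big)^2\le4\mD_1\,\EE\,w(\hat X)^{-1}\le C\mD_1/\lambda^2 .
\]
This bounds the first term in \eqref{eq:e}. For each $x$, Pinsker's inequality and the Gaussian logarithmic Sobolev inequality \cite{gr} give
\[
\Big(\int\frac{|m-M|}\rho\,dv\Big)^2\le\frac1{2\gamma}\int|p+2\gamma(v-U)|^2\,\frac m\rho\,dv .
\]
Hence $\|m-M\|_{L^1}^2\le4\mD_2\,\EE\gamma^{-1}\le C\mD_2/\lambda$. Finally $\EE|\alpha+\gamma(V-U)|^2\le4(\mD_2+\mD_3)$. This proves \eqref{eq:eD}.

Let $f=t^{-\omega}Y$, so that $0\le f\le Ct$ on $[1,T]$. Fix a smooth nondecreasing function $\varpi$, equal to $0$ near $(-\infty,1]$ and to $1$ near $[2,\infty)$. For $1\le\tau\le T/2$, define the averaged slope
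\[
\Sigma(\tau)=\int\varpi'(s)f'(\tau s)\,ds=-\frac1\tau\int\varpi''(s)f(\tau s)\,ds ,
\]
which satisfies $|\Sigma|\le C$. Apply Proposition \ref{prop:mono}(ii) with $\chi(t)=\varpi(t/\tau_1)-\varpi(t/\tau_2)$. For $T^\theta\le\tau_1$ and $2\tau_1\le\tau_2\le T/2$, we get the monotonicity formula
\begin{equation}\label{eq:mono}
\frac{2-3\beta}c\int_{2\tau_1}^{\tau_2}t^{-\omega}\mD\,dt\le\Sigma(\tau_2)-\Sigma(\tau_1)+C\tau_1^{-\delta}+C\Big(\frac{\tau_2}T\Big)^{a\beta}.
\end{equation}
In particular, the integral of $t^{-\omega}\mD$ over $[2T^\theta,T/2]$ is bounded, if this interval is not empty. The rest of $[T^{1/3},T]$ is covered by a bounded number of intervals $J_\tau$. On each of them the integral is bounded, by $\mD\le C(K+N+I+Y/t^2)$ and Propositions \ref{prop:hess} and \ref{prop:cost}. With \eqref{eq:eD}, this proves \eqref{eq:main}.
\end{proof}

\section{The limit profile}
For $\varepsilon\ge0$, let $\mS_\varepsilon$ be defined as $\mS$, with $|x-y|^2$ replaced by $\varepsilon^2+|x-y|^2$. If $\mu_t$ is the law of $X_t/R(t)$, then $\mu_t$ is centered, $\mY(\mu_t)\le1$ and
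\begin{equation}\label{eq:Pi}
\Pi(t)=\tfrac d2\sqrt\kappa\,R(t)^{-\beta}\,\mS_{1/R(t)}(\mu_t).
\end{equation}
We set $q=\beta/(2-2\beta)$.

\begin{proposition}\label{prop:static}
The minimum in \eqref{eq:S} is attained, and $1\le S_*<\infty$. Let $\varepsilon_n\to0$ and let $\mu_n$ be centered probability measures with $\mY(\mu_n)\le1$. Then $(\mu_n)$ is tight and $\liminf_n\mS_{\varepsilon_n}(\mu_n)\ge S_*$. If $\mS_{\varepsilon_n}(\mu_n)\to S_*$, every weak limit point of $(\mu_n)$ is a minimizer.
\end{proposition}
\begin{proof}
Define $S_*$ at first as an infimum. It is finite because $2\beta<d$, and it is at least $1$ by Jensen's inequality. By dilation, $\mS\ge S_*\mY^{-q}$. Since $\mu_n$ is centered and $2-2\beta>1$, we have $\int|x|^{2-2\beta}d\mu_n\le1$, which gives tightness. Suppose that $\mu_n\to\mu$ weakly. For $\varepsilon>0$ the functional $\mS_\varepsilon$ is weakly continuous, and it increases to $\mS$ as $\varepsilon\downarrow0$. Hence $\mY(\mu)\le1$ and
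\[
\liminf_n\mS_{\varepsilon_n}(\mu_n)\ge\mS(\mu)\ge S_*\mY(\mu)^{-q}\ge S_* .
\]
If the left hand side equals $S_*$, then $\mY(\mu)=1$ and $\mS(\mu)=S_*$. Applying this to a centered minimizing sequence, with $\varepsilon_n=0$, we see that the infimum is attained.
\end{proof}

On the time scale of the horizon, the radius of a minimizer of $\Phi$ is described by the functional
\[
\mA(r)=\int_0^1\Big[\frac\kappa4\,r^{-2\beta}r'^2+\frac d2\sqrt\kappa\,S_*\,r^{-\beta}\Big]ds ,
\]
defined for $r\ge0$ with $r(0)=0$ and $r^{1-\beta}\in H^1(0,1)$. In the variable $y=r^{1-\beta}$, the integrand is a positive combination of $y'^2$ and $y^{-2q}$. It is coercive and strictly convex, so $\mA$ has a unique minimizer $r_*$. Replacing $r_*$ by its running maximum does not increase $\mA$. Hence $r_*$ is nondecreasing, and it is positive and smooth on $(0,1]$. By the Euler equation, the difference of the two terms of the integrand is constant. Integrating this relation near $0$, we find
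\begin{equation}\label{eq:rstar}
r_*(s)\sim\ell_*s^a\quad\text{as }s\to0,\qquad\text{where}\quad\tfrac14\kappa a^2\ell_*^{2-2\beta}=\tfrac d2\sqrt\kappa\,S_*\ell_*^{-\beta},
\end{equation}
in agreement with \eqref{eq:S}.

\begin{proposition}\label{prop:macro}
As $T\to\infty$, $T^{-\omega}\min\Phi\to\mA(r_*)$. For any choice of minimizers, $T^{-a}R(Ts)\to r_*(s)$ uniformly on $[0,1]$.
\end{proposition}
\begin{proof}
We start with the upper bound. Fix $\varepsilon>0$. By restricting a minimizer of \eqref{eq:S} to a large ball and normalizing, we find a compactly supported $\mu$ with $\mY(\mu)=1$ and $\mS(\mu)\le(1+\varepsilon)S_*$. We also choose a nondecreasing $r\in C^2([0,1])$, equal to a positive multiple of $s^2$ near $0$, with $\mA(r)\le\mA(r_*)+\varepsilon$. To do so, replace $r_*$ by $r_*(s_0)(s/s_0)^2$ on $[0,s_0]$ and round off the corner; the cost is $O(s_0^\omega)$, because $2\beta<1$.

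Let $\xi\sim\mu$ be independent of $(Z_0,B)$, and set
\[
r_T(t)=T^ar(t/T),\qquad \gamma_0(t)=\sqrt\kappa\,r_T(t)^{-\beta}\Big(\int|\xi-y|^{-2\beta}d\mu(y)\Big)^{1/2}.
\]
Let $dO=-\gamma_0O\,dt+dB$, $O_0=0$, and $\Xi_t=\int_0^tO$. We use the admissible path
\[
X_t=\zeta(t)(X_0+tV_0)+r_T(t)\xi+\Xi_t,
\]
where $\zeta$ is smooth, equal to $1$ near $0$ and to $0$ for $t\ge1$. Given $\xi$, the pair $(\Xi_t,O_t)$ is a centered Gaussian vector, invariant under simultaneous rotations. Since $\gamma_0$ is nonincreasing, each coordinate satisfies
\[
{\rm Var}(O_t)\le\frac1{2\gamma_0(t)},\qquad 0\le{\rm Cov}(\Xi_t,O_t)\le\frac1{2\gamma_0(t)^2}.
\]
As $\int_0^Tr_T''^2dt=O(T^{2a-3})$, the control costs at most $\frac d4\int_0^T\EE\gamma_0\,dt+O(1)$. The interaction during $[0,1]$ costs $O(1)$.

For $t\ge1$, condition on $(\xi,\xi^*)$ and put $x=r_T\hat\xi$, $v=r_T'\hat\xi$. Since $w$ is superharmonic, rotation invariance gives
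\[
\EE\,w(x+\hat\Xi)\big(|v|^2+|\hat O|^2\big)\le w(x)\big(|v|^2+\EE|\hat O|^2\big).
\]
By Gaussian integration by parts,
\[
\big|\EE\,w(x+\hat\Xi)\hat O\big|\le\big(\gamma_0^{-2}+(\gamma_0^*)^{-2}\big)\EE|Dw(x+\hat\Xi)|\le C\big(\gamma_0^{-2}+(\gamma_0^*)^{-2}\big)|x|^{-2\beta-1},
\]
where we used $2\beta+1<d$. Averaging over $(\xi,\xi^*)$, we obtain
\[
\tfrac14\EE\,w(\hat X)|\hat V|^2\le\tfrac\kappa4\,r_T^{-2\beta}r_T'^2+\tfrac d4\EE\gamma_0+C\,r_T'/r_T .
\]
The integral of the last term over $[1,T]$ is $O(\log T)$, and $\EE\gamma_0=\sqrt\kappa\,r_T^{-\beta}\mS(\mu)$. Thus $\Phi\le(1+\varepsilon)\mA(r)T^\omega+O(\log T)$. Letting $\varepsilon\to0$, we get $\limsup T^{-\omega}\min\Phi\le\mA(r_*)$.

For the lower bound, consider a minimizer and let $h(t)=\EE\log m$. The equation for $m$ gives $h'=\Theta-\half I$. With \eqref{eq:alg}, this yields
\[
\half N+K=K_0+\Pi+\mD_2+\mD_3+\half h'.
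\]
We have $h(1)\le C$: by (a) and Proposition \ref{prop:cost}, $m(1)$ has bounded entropy relative to the uncontrolled density at time $1$, which is bounded. For $T\ge2$ we also have $h(T)\ge-C\log T$, because the second moments of $m(T)$ are bounded by a power of $T$. Finally, the Cauchy--Schwarz inequality applied to $2cY'=\EE\,w(\hat X)\hat U\cdot\hat X$ gives $K_0\ge\frac\kappa4R^{-2\beta}R'^2$. Hence
\[
\min\Phi\ge\int_1^T\Big[\frac\kappa4R^{-2\beta}R'^2+\Pi\Big]dt-C\log T .
\]
By \eqref{eq:Yprime} and Proposition \ref{prop:cost}, the functions $(T^{-a}R(T\,\cdot))^{1-\beta}$ are bounded in $H^1(0,1)$, and their values at $0$ tend to $0$. Let $r^{1-\beta}$ be a weak, hence uniform, limit point. Since $R(Ts)\to\infty$ for $s>0$, identity \eqref{eq:Pi}, Proposition \ref{prop:static} and Fatou's lemma give $\mA(r)\le\liminf T^{-\omega}\min\Phi$ along the subsequence. Therefore $r=r_*$, and both claims follow.
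\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Let $Y_n(s)=t_n^{-1-\omega}Y(t_ns)$ and $L_*=\ell_*^{2-2\beta}$. By \eqref{eq:Yprime} and Proposition \ref{prop:cost}, every subsequence has a further subsequence along which $Y_n\to Y_\infty$ locally uniformly in $(0,\infty)$, with $C^{-1}s^{1+\omega}\le Y_\infty\le Cs^{1+\omega}$. We apply Proposition \ref{prop:mono} with test functions $\chi(t/t_n)$. The errors in \eqref{eq:prec} tend to $0$, since $T_n^\theta\ll t_n\ll T_n$. By part (ii) of that proposition, $f_\infty=s^{-\omega}Y_\infty$ is convex. By part (iii), \eqref{eq:Pi} and Proposition \ref{prop:static},
\begin{equation}\label{eq:lim}
cY_\infty''\ge\big(\tfrac43-2\beta\big)\Big(\Lambda Y_\infty+\tfrac d4\sqrt\kappa\,S_*Y_\infty^{-q}\Big)
\end{equation}
in the sense of distributions.

(i) Since $f_\infty$ is convex and comparable to $s$, the ratio $f_\infty(s)/s$ is nondecreasing and has a limit $L>0$ as $s\to0$. Inequality \eqref{eq:lim} is invariant under $Y_\infty\mapsto\varepsilon^{-1-\omega}Y_\infty(\varepsilon\,\cdot)$. Letting $\varepsilon\to0$, we see that it holds for $Ls^{1+\omega}$. For this function $\Lambda Y=\frac14\kappa a^2Ls^{\omega-1}$ and, by \eqref{eq:op}, $cY''=(2-3\beta)\Lambda Y$. So \eqref{eq:lim} becomes
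\[
\tfrac14\kappa a^2L\ge\tfrac d2\sqrt\kappa\,S_*L^{-q}.
\]
By \eqref{eq:rstar}, this means $L\ge L_*$, and equality holds in \eqref{eq:lim} when $L=L_*$. In particular $Y_\infty(1)\ge L_*$, which proves (i).

(ii) By Proposition \ref{prop:macro} and \eqref{eq:rstar}, $\lim_{\varepsilon\to0}\lim_n\Sigma(\varepsilon T_n)=L_*$. Formula \eqref{eq:mono}, with $\tau_1=st_n$ and $\tau_2=\varepsilon T_n$, then gives $\limsup_n\Sigma(st_n)\le L_*$ for every $s>0$. Thus all the averaged slopes of $f_\infty$ are at most $L_*$, whereas $f_\infty'\ge L\ge L_*$ by convexity. It follows that $Y_\infty=L_*s^{1+\omega}$. Since the limit does not depend on the subsequence, $R(st_n)/(st_n)^a\to\ell_*$ locally uniformly in $s>0$.

As $f_\infty''=0$, Proposition \ref{prop:mono}(ii) and \eqref{eq:eD} give $\int_{s_1t_n}^{s_2t_n}e\,dt/t\to0$ for all $0<s_1<s_2$. For a smooth function $\varphi$ with $|D\varphi|\le1$,
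\[
\Big|\frac d{dt}\EE\,\varphi(X_t/t^a)\Big|\le t^{-a}\,\EE\Big|U-\frac{aX}t\Big|\le\frac{\sqrt{e(t)}}t .
\]
Hence the $1$-Wasserstein distance between the laws of $X_{st_n}/(st_n)^a$ and $X_{t_n}/t_n^a$ tends to $0$, locally uniformly in $s>0$.

It remains to identify their common limit. Since $Y_\infty$ gives equality in \eqref{eq:lim}, Proposition \ref{prop:mono}(iii) and \eqref{eq:Pi} show that there are $s_n\in[1,2]$ such that
\[
\limsup_n\,\mS_{1/R(s_nt_n)}(\mu_{s_nt_n})\le S_* .
\]
By Proposition \ref{prop:static}, a subsequence of $\mu_{s_nt_n}$ converges weakly to a minimizer $\mu_*$ of \eqref{eq:S}. Along this subsequence, the law of $X_{st_n}/(\ell_*s^at_n^a)$ converges to $\mu_*$ for every $s>0$.
\end{proof}

\end{document}
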